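# Controlling Moments with Two Directional Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel Stein discrepancy compares a sample with an unnormalized density $p$ on $\mathbb R^D$ by evaluating all $D$ partial derivatives of $\log p$ at every sample point. With the kernels of Kanagawa et al. (2022), it controls moments as well as weak convergence. This article asks how many of these derivatives are needed: how low can the rank of the diffusion matrix in a diffusion kernel Stein discrepancy (DKSD) be? The answer is two, in every dimension $D\ge3$. We give an explicit, target-independent matrix of rank two whose DKSD characterizes $q$-Wasserstein convergence. For smooth dissipative targets, it also bounds the Wasserstein distance at a polynomial rate. The supremum of the Hölder exponents with which a DKSD can bound the bounded-Lipschitz metric is $2/D$ for every rank from $2$ to $D$, and at most $1/(D-1)$ for rank one. Every rank-one DKSD also fails to control weak convergence for some dissipative target.

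## 1 Introduction

Let $P$ be a distribution on $\mathbb R^D$ whose density $p$ is known up to a constant factor, and let $Q$ be an approximation to it. A kernel Stein discrepancy (KSD) assesses $Q$ without integrating under $P$ [Chwialkowski et al., 2016, Liu et al., 2016, Gorham and Mackey, 2017]. Its diffusion version [Barp et al., 2019] is

$$S(Q)=\sup_{\|g\|_{\mathcal G}\le1}\Big|\int \mathcal T_Pg\,dQ\Big|,\qquad \mathcal T_Pg=\operatorname{div}(mg)+g\cdot m^\top\nabla\log p. \tag{1}$$

Here $\mathcal G$ is a reproducing kernel Hilbert space (RKHS) of vector fields, and $m$ is a matrix-valued function called the diffusion matrix.

Gorham and Mackey [2017] found kernels for which a vanishing KSD implies weak convergence. Kanagawa et al. [2022] obtained convergence of moments by adding a tilted linear kernel. The revision of that work [Kanagawa et al., 2025], building on Barp et al. [2024], characterizes $q$-Wasserstein convergence exactly. To our knowledge, all such guarantees require $m(x)$ to be invertible. The assumption is explicit in Barp et al. [2019, Proposition 1], and it enters Kanagawa et al. [2022] through their Stein factors.

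The tail argument of Kanagawa et al., however, uses a single test function, a multiple of $x$. It therefore involves only one directional derivative of $\log p$, and one may ask what the other $D-1$ are needed for. By (1), a matrix of rank $\rho$ requires $\rho$ directional derivatives per sample point. This count governs the cost when derivatives come from finite differences or forward sensitivity equations.

Existing ways of simplifying the score do not settle the question. The sliced KSD of Gong et al. [2021] sums over a full basis of directions or maximizes over directions, so it uses the whole gradient. Stochastic Stein discrepancies [Gorham et al., 2020] subsample the operator at random, after the sample has been fixed. The gradient-free KSD of Fisher and Oates [2022] uses values of $p$ and an auxiliary density, and detects a reweighted form of Wasserstein convergence.

We make three contributions. First, we replace invertibility by controllability and construct a controllable matrix of rank two. Its DKSD depends on the target only through

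$$x\cdot\nabla\log p(x)\qquad\text{and}\qquad\sum_{j=1}^D\cos\{(j-1)|x|\}\,\partial_j\log p(x). \tag{2}$$

Second, we bound Wasserstein distances by this DKSD, with a better exponent than Kanagawa et al. [2025] obtain at full rank. Third, we prove lower bounds which show that two is the exact threshold, both for convergence control and for the best attainable exponent. The geometric tools we use are classical and are stated in Section 7.

## 2 Background

### 2.1 Notation and definitions

**General notation.** Throughout, $D\ge3$ and $p\in C^1$ is positive. We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $Qf=\int f\,dQ$. The open centered ball of radius $R$ is $B_R$, and $H^s$ is the Sobolev space. We fix $\xi\in C_c^\infty(B_2)$ with values in $[0,1]$ and $\xi=1$ on $B_1$, and set $\xi_R=\xi(\cdot/R)$. Constants $c,C>0$ may change from line to line and never depend on $Q$.

**Metrics.** Let $\mathcal P_q$ be the set of distributions with a finite $q$-th moment. A sequence in $\mathcal P_q$ converges in the *$q$-Wasserstein sense* if it converges weakly and has uniformly integrable $q$-th moments. For $q\ge1$, this convergence is metrized by the Wasserstein distance $W_q$.

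The metric $d_{\rm BL}(Q,P)$ is the supremum of $|Qf-Pf|$ over 1-Lipschitz $f$ with $|f|\le1$. The pseudo-Lipschitz metric $d_q$, for $q\ge1$, is the same supremum over $f$ satisfying
$$|f(x)-f(y)|\le(1+|x|^{q-1}+|y|^{q-1})|x-y|.$$

**Targets.** We call $P$ *dissipative* if $x\cdot\nabla\log p(x)\le-\alpha|x|^2+\beta$ for some $\alpha,\beta>0$. Integration along rays then gives

$$p(tx)\le p(x)\,t^\beta e^{-\alpha|x|^2(t^2-1)/2}\qquad(t\ge1), \tag{3}$$

so $P$ has sub-Gaussian tails. A dissipative $P$ is *regular* if $\log p$ is smooth, $|\nabla\log p|\le C\langle x\rangle$, and every derivative of $\log p$ has polynomial growth. Examples are Gaussian mixtures with a common covariance and logistic regression posteriors with Gaussian priors.

### 2.2 The diffusion kernel Stein discrepancy

A *diffusion matrix* is a smooth function $m:\mathbb R^D\to\mathbb R^{D\times D}$ with positive semidefinite symmetric part. Its *rank* is $\max_x\operatorname{rank}m(x)$. The operator in (1) is due to Gorham et al. [2019] and can be written as
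$$\mathcal T_Pg=p^{-1}\operatorname{div}(pmg)=2b\cdot g+\sum_{i,j}m_{ij}\partial_ig_j,$$
where $b$ is the drift of the associated diffusion.

In (1), we allow $\mathcal G$ to be any separable inner product space of $C^1$ vector fields with finite envelopes

$$M_0(x)=\sup_{\|g\|_{\mathcal G}\le1}|m(x)g(x)|,\qquad M_1(x)=\sup_{\|g\|_{\mathcal G}\le1}|\mathcal T_Pg(x)|.$$

We set $S(Q)=\infty$ if some $\mathcal T_Pg$ is not $Q$-integrable. The Stein kernel $h_p(x,y)$ is the inner product of the Riesz representers of $g\mapsto\mathcal T_Pg(x)$ and $g\mapsto\mathcal T_Pg(y)$. If $QM_1<\infty$, then $S(Q)^2=\iint h_p\,dQ\,dQ$.

The divergence theorem gives

$$P[\xi_R\mathcal T_Pg]=-P[\nabla\xi_R\cdot mg]. \tag{4}$$

We call $(m,\mathcal G)$ *admissible* for $P$ if $M_0,M_1\in L^2(P)$. In that case, letting $R\to\infty$ in (4) shows that $S(P)=0$.

Our default space is the RKHS of $k\,\mathrm{Id}$, with a kernel of the form proposed by Kanagawa et al. [2022, 2025]. For $q>0$ and $q_a\in\{0,1\}$, let $w(x)=\langle x\rangle^{q-1-q_a}$ and

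$$k(x,y)=w(x)w(y)\Phi(x-y)+\langle x\rangle^{q-2}\langle y\rangle^{q-2}(1+x\cdot y). \tag{5}$$

Here $\Phi\in C^2$ has a spectral density that is bounded away from zero on bounded sets. Examples are the Gaussian kernel, the inverse multiquadric kernel, and the *Matérn kernel of order* $s>D/2+1$, whose RKHS is $H^s$. The default space contains
$$g_0(x)=-\langle x\rangle^{q-2}x,$$
and we write $L=\mathcal T_Pg_0$.

**Condition 2.1** (Growth). We have $P\in\mathcal P_q$, $\|m(x)\|\le C\langle x\rangle^{1+q_a}$ and $|b(x)|\le C\langle x\rangle$.

**Condition 2.2** (Coercivity). We have $\liminf_{|x|\to\infty}L(x)/\langle x\rangle^q>0$.

Kanagawa et al. [2022, Lemma 3.7] derive coercivity of this kind from dissipativity of the diffusion.

### 2.3 Controllable diffusion matrices

**Definition 2.3** (Controllability). A vector field is *horizontal* if it equals $mh$ for some $h\in C_c^\infty(\mathbb R^D;\mathbb R^D)$. The matrix $m$ is *controllable* if the group generated by the flows of horizontal fields acts transitively on $\mathbb R^D$.

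Every matrix that is invertible at all points is controllable. A singular matrix can also be controllable, provided that its range turns from point to point.

## 3 Main results

### 3.1 Controllability can replace invertibility

The Stein operator sees a vector field only through a divergence. We may therefore try to replace an arbitrary field by a horizontal one with the same divergence. Controllability allows this at the cost of one derivative, whatever the dimension and the rank.

**Lemma 3.1** (Horizontal fields produce all divergences). Let $m$ be controllable and let $B$ be a ball. There are a ball $B'$ and a linear map $v\mapsto G$ from $C_c^\infty(B;\mathbb R^D)$ to $C_c^\infty(B';\mathbb R^D)$ such that

$$\operatorname{div}(mG)=\operatorname{div}v,\qquad\|G\|_{H^j}\le C_j\|v\|_{H^{j+1}}\quad(j=0,1,\dots).$$

*Proof.* See Section 6.1. ∎

**Theorem 3.2** (The DKSD characterizes Wasserstein convergence). Let $m$ be controllable, use the kernel (5), and assume Conditions 2.1 and 2.2. For $Q_n\in\mathcal P_q$, we have $S(Q_n)\to0$ if and only if $Q_n\to P$ in the $q$-Wasserstein sense. If $\Phi$ is a Matérn kernel, the "only if" part holds without the bound on $b$.

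*Proof.* See Section 6.2. As in Gorham and Mackey [2017] and Barp et al. [2024], we prove tightness and then identify the limit. Lemma 3.1 supplies the second step. ∎

### 3.2 A diffusion matrix of rank two

Let $\gamma(t)=(1,\cos t,\dots,\cos(D-1)t)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero exactly on $[0,1/2]$, and one on $[1,\infty)$. Define

$$X=\chi(|x|)\frac{x}{|x|},\qquad Y=\gamma(|x|)-\{\gamma(|x|)\cdot X\}X,\qquad m_\star=XX^\top+YY^\top.$$

The matrix $m_\star$ is the covariance of a diffusion driven by a two-dimensional Brownian motion. It is smooth, and it is bounded together with all its derivatives. For $|x|\ge1$ we have $Y\perp x$, so $m_\star x=x$. The vector $m_\star\nabla\log p$ is determined by the two numbers in (2).

**Proposition 3.3.** The matrix $m_\star$ is controllable.

*Proof.* See Section 6.3. ∎

**Corollary 3.4** (Two directional derivatives suffice). Use the kernel (5) with $q>0$.

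(a) Let $m=m_\star$ and $q_a=0$. If $P$ is dissipative and $|\nabla\log p|\le C\langle x\rangle$, the DKSD characterizes $q$-Wasserstein convergence to $P$.

(b) With these choices and a Matérn kernel $\Phi$, $S(Q_n)\to0$ implies $q$-Wasserstein convergence for every dissipative $P$.

(c) Let $m=\langle x\rangle^2m_\star$ and $q_a=1$. If $P$ is a multivariate $t$-distribution with $\nu>q$ degrees of freedom, the DKSD characterizes $q$-Wasserstein convergence to $P$.

*Proof.* We apply Theorem 3.2. In (a) and (b), the required growth bounds are immediate. For $|x|\ge1$,
$$L=-\langle x\rangle^{q-2}\{x\cdot\nabla\log p+D+(q-2)|x|^2/\langle x\rangle^2\},$$
which gives Condition 2.2.

In (c), the horizontal fields are unchanged. Since $x\cdot\nabla\log p\to-(\nu+D)$, the same computation gives $L/\langle x\rangle^q\to\nu-q$. For $|x|\ge1$, the quantities $\operatorname{div}X$, $\operatorname{div}Y$, $(X\cdot\nabla)X$ and $(Y\cdot\nabla)Y$ are $O(1/|x|)$, because $Y$ is tangent to spheres. Hence $|b|\le C\langle x\rangle$. ∎

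These guarantees hold for all sequences $Q_n$. They therefore apply to samples that are chosen or reweighted to minimize the discrepancy.

### 3.3 The rank-two DKSD bounds Wasserstein distances

We say that $\mathcal G$ has *order $s$* if it contains $g_0$ and $C_c^\infty$, and if for some $a$,

$$\|g\|_{\mathcal G}\le CR^a\big(\|g\|_{H^s}+\|\operatorname{div}(mg)\|_{H^s}\big)\qquad\text{for }R\ge1,\ g\in C_c^\infty(B_R;\mathbb R^D). \tag{6}$$

The kernel (5) with a Matérn kernel of order $s$ satisfies (6) with the first term alone.

**Theorem 3.5** (Polynomial rate). Let $P$ be regular and $q\ge1$. Let $m$ be controllable, with derivatives of polynomial growth and $m(x)x=x$ for $|x|\ge1$. If $\mathcal G$ has order $s>1$, then for all $Q\in\mathcal P_q$,

$$c\,W_q(Q,P)^q\le d_q(Q,P)\le C\{S(Q)+S(Q)^{1/s}\}.$$

In particular, this holds for $m=m_\star$.

*Proof.* We solve the Stein equation by integrating along rays, and correct the solution near the origin with Lemma 3.1. The full proof is in Section 6.4. ∎

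For $W_2$ and Matérn kernels, the full-rank exponent of Kanagawa et al. [2025] is below $1/(18D)$; see Banerjee et al. [2024, Eq. 16]. Our exponent is $1/(2s)$, which approaches $1/(D+2)$ for rough Matérn kernels. We assume more smoothness of $p$ than they do, but no Wasserstein decay of the diffusion.

### 3.4 Rank one does not suffice

A diffusion matrix of rank at most one either vanishes somewhere or equals $(\operatorname{tr}m)\,ee^\top$ for a smooth unit vector field $e$ (Section 6.5).

**Theorem 3.6** (Failure at rank one). Let $m$ have rank at most one.

(a) Let $P$ be any target with $PM_0<\infty$. For every $\tau\ge1$, there is a distribution $Q$ with
$$S(Q)\le C/\tau\qquad\text{and}\qquad d_{\rm BL}(Q,P)\ge c\,\tau^{-1/(D-1)}.$$

(b) Let $\mathcal G$ be the RKHS of a $C^1$ matrix-valued kernel with continuous mixed derivatives $\partial_{x_i}\partial_{y_j}$. There are a dissipative $P$ with a smooth density and a sequence $Q_n$ such that $S(Q_n)\to0$, but $Q_n$ does not converge weakly to $P$.

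(c) If $e$ is Lipschitz and $M_0$ has polynomial growth, the target in (b) can be taken to be regular.

*Proof.* See Section 6.5. ∎

By Corollary 3.4(b) and Theorem 3.6(b), two is the least rank at which a fixed matrix and kernel control weak convergence for all dissipative targets.

### 3.5 Rank two attains the best exponent

Let $\kappa_\rho(P)$ be the supremum of all $\kappa\ge0$ for which some admissible pair $(m,\mathcal G)$, with $m$ of rank at most $\rho$, satisfies

$$d_{\rm BL}(Q,P)\le C\,S(Q)^\kappa\qquad\text{for all }Q. \tag{7}$$

**Theorem 3.7** (Optimal exponents). For every regular $P$,

$$\kappa_1(P)\le\frac1{D-1}<\frac2D=\kappa_2(P)=\dots=\kappa_D(P).$$

*Proof.* The first inequality follows from Theorem 3.6(a).

The bound $\kappa_D\le2/D$ is a standard sampling argument. The empirical measure $P_n$ of $n$ independent draws from $P$ satisfies $\mathbb E\,S(P_n)^2=P[M_1^2]/n$. For $h=cn^{-1/D}$ with $c$ small, the $h$-neighborhood of its support covers at most half of the volume of $B_1$. Testing with $\min\{h,\operatorname{dist}(\cdot,\operatorname{supp}P_n)\}$ gives $d_{\rm BL}(P_n,P)\ge cn^{-1/D}$.

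For the bound $\kappa_2\ge2/D$, take $m=m_\star$, $q=1$ and any $s>D/2$. Give $C_c^\infty\oplus\mathbb Rg_0$ the norm
$$\|g+tg_0\|_{\mathcal G}^2=\|g\|_{H^s}^2+\|\operatorname{div}(m_\star g)\|_{H^s}^2+t^2.$$
The Sobolev embedding gives $M_0\le C$ and $M_1\le C\langle x\rangle$, so the pair is admissible. Coercivity of $L$ gives $S(Q)=\infty$ for $Q\notin\mathcal P_1$. Since $d_{\rm BL}\le\min(2,d_1)$, Theorem 3.5 gives (7) with $\kappa=1/s$. ∎

The last space does not depend on $P$, but we have no closed form for its kernel. Matérn kernels reach every exponent below $2/(D+2)$.

## 4 Cautionary tale: the price of low rank for a Matérn kernel

Theorem 3.7 lets the kernel adapt to the matrix. If we keep an isotropic Matérn kernel, the ceiling on the exponent drops with the rank.

**Theorem 4.1** (Rank against smoothness). Let $p$ be smooth, assume Condition 2.1, and use the kernel (5) with a Matérn kernel of order $s$. Let $m$ have rank at most $\rho\ge2$, and set $r=\lceil\log D/\log\rho\rceil$. If (7) holds, then

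$$\kappa\le\frac1{s-1/r}.$$

*Proof.* See Section 6.6. The term $1/r$ is the counterpart of the sharp gain in subelliptic estimates [Rothschild and Stein, 1976]. ∎

The ceiling is $1/(s-1)$ at full rank, and at most $1/(s-1/2)$ at any lower rank. At rank two it is at most $1/(s-1/\log_2D)$, while $m_\star$ attains $1/s$. Thus no matrix of rank two improves on $m_\star$ by more than $1/\log_2D$ of a derivative.

## 5 Conclusion

Two directional derivatives of $\log p$ per sample point suffice to characterize $q$-Wasserstein convergence and to approach the best exponent available to any DKSD. One derivative cannot do so for all dissipative targets, and its exponent is strictly worse.

We have not tracked how the constants depend on $D$, and they may be large. The results therefore do not show that the rank-two DKSD is more efficient at a given sample size, particularly when reverse-mode differentiation is available. A small gap also remains between Theorems 3.5 and 4.1.

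## 6 Proofs of main results

### 6.1 Horizontal fields produce all divergences

*Proof of Lemma 3.1.* For a diffeomorphism $\Psi$, let $\Psi_\#f=(f\circ\Psi^{-1})|\det\nabla\Psi^{-1}|$ be the pushforward of a density, and let $\Psi_*Z$ be the pushforward of a vector field. Every $\Psi$ in the group of Definition 2.3 is the identity outside a compact set. Hence $\Psi_\#$ is bounded on each $H^j$.

If $\phi_t$ is the flow of $mh$, the continuity equation gives
$$(\phi_t)_\#f-f=-\operatorname{div}\Big(mh\int_0^t(\phi_u)_\#f\,du\Big).$$
Telescoping over the flows that make up $\Psi$, we obtain

$$\Psi_\#f-f=\operatorname{div}(m\,I_\Psi f). \tag{8}$$

The operator $I_\Psi$ is linear and bounded on each $H^j$, and its values are supported in a fixed compact set.

Now let $W=\Psi_*(mh)$ and $f\in C_c^\infty$. Put $\tilde f=(\Psi^{-1})_\#f$ and $F=\operatorname{div}(\tilde fmh)$. For every test function $\varphi$, a change of variables gives
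$$\int fW\cdot\nabla\varphi=\int\tilde f\,mh\cdot\nabla(\varphi\circ\Psi).$$
This says that $\operatorname{div}(fW)=\Psi_\#F$. By (8),

$$\operatorname{div}(fW)=\operatorname{div}\{m(\tilde fh+I_\Psi F)\},\qquad\|\tilde fh+I_\Psi F\|_{H^j}\le C_j\|f\|_{H^{j+1}}. \tag{9}$$

By Theorem 7.1 and compactness, finitely many fields $W_1,\dots,W_n$ of this form span $\mathbb R^D$ at every point of $\bar B$. The matrix $\Sigma=\sum_iW_iW_i^\top$ is then invertible on $\bar B$, and $v=\sum_if_iW_i$ with $f_i=W_i\cdot\Sigma^{-1}v$. Apply (9) to each term and add. ∎

### 6.2 Characterization of Wasserstein convergence

*Proof of Theorem 3.2.* Each $g$ in the unit ball has the form $wg_1+\langle x\rangle^{q-2}(Ax+v)$, where $\|g_1\|_{C^1}$, $\|A\|$ and $|v|$ are at most $C$. Condition 2.1 gives

$$|\mathcal T_P(wg_1)|\le C\|g_1\|_{C^1}\langle x\rangle^q,\qquad M_1\le C\langle x\rangle^q,\qquad M_0\le C\langle x\rangle^{q+1}. \tag{10}$$

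The first bound holds for all $g_1\in C^1$. The last does not use the bound on $b$, and it makes the right side of (4) vanish as $R\to\infty$. Since $L$ is bounded below, Fatou's lemma shows that $L$ is $P$-integrable. Dominated convergence then gives $PL=0$.

Suppose that $S(Q_n)\to0$. Then $Q_nL\to0$. Since $L+C\ge c\langle x\rangle^q$, the $q$-th moments of $Q_n$ are bounded, and the sequence is tight.

Next, $Q_n\mathcal T_Pg\to0$ for every $g\in C_c^\infty$. For a Matérn kernel this holds because $g\in\mathcal G$. In general, $g/w$ is a limit in the $C^1$ norm of fields whose Fourier transforms lie in $C_c^\infty$. Those fields belong to the RKHS of $\Phi$, so the claim follows from (10) and the moment bound.

Let $Q$ be a weak limit of a subsequence. Then $Q\mathcal T_Pg=0$ for $g\in C_c^\infty$, and by mollification for $g\in C_c^1$. Given $v\in C_c^\infty$, take $G$ from Lemma 3.1 and $g=G/p$. This gives $\int p^{-1}\operatorname{div}v\,dQ=0$. The Radon measure $p^{-1}Q$ thus has zero distributional gradient and is a multiple of Lebesgue measure. Hence $Q=P$, and $Q_n\to P$ weakly.

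Finally, $Q_n(L+C)\to P(L+C)$. The continuous nonnegative function $L+C$ is therefore uniformly integrable for large $n$ [Ambrosio et al., 2005, Lemma 5.1.7], and so is $\langle x\rangle^q$.

Conversely, $h_p$ is continuous, and $|h_p(x,y)|\le C\langle x\rangle^q\langle y\rangle^q$ by (10). Hence $q$-Wasserstein convergence implies $S(Q_n)\to S(P)$, which is zero by (4). ∎

### 6.3 Controllability of the rank-two matrix

*Proof of Proposition 3.3.* Write $u=x/|x|$. In $\{|x|>1/2\}$, the range of $m_\star$ is spanned by $u$ and $\gamma(|x|)$. These vectors are parallel exactly on the two curves
$$E=\{\pm t\gamma(t)/|\gamma(t)|:t>1/2\}.$$
Since $D\ge3$, the open set $\Omega=\{|x|>1/2\}\setminus E$ is connected. On $\Omega$ the rank is constant, so the pseudoinverse of $m_\star$ is smooth. Hence $\psi u$ and $\psi\gamma(|x|)$ are horizontal for every $\psi\in C_c^\infty(\Omega)$.

With all derivatives of $\gamma$ evaluated at $|x|$, the Lie bracket is
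$$[u,\gamma^{(j)}]=\gamma^{(j+1)}-|x|^{-1}\{\gamma^{(j)}-(\gamma^{(j)}\cdot u)u\}.$$
By induction, every $\gamma^{(j)}$ is a combination, with smooth coefficients, of $u$, $\gamma$ and their iterated brackets. The vectors $\gamma^{(j)}(t)$, $j\ge0$, span $\mathbb R^D$ for each $t$. Indeed, if $v$ is orthogonal to all of them, the analytic function $v\cdot\gamma$ vanishes identically, so $v=0$. By Theorem 7.2, $\Omega$ lies in a single orbit.

At a point of $E$, take a horizontal field that is nonzero there. If its trajectory remained in $E$ for a time interval, it would move radially. Then $\gamma/|\gamma|$ would be constant on an interval, which is false. So the trajectory enters $\Omega$.

On $\{|x|\le1/2\}$, the first column of $m_\star$ is $\gamma(|x|)$. Its flow increases $x_1$ at unit speed and therefore leaves this ball. ∎

### 6.4 The Wasserstein bound

**Lemma 6.1** (A compactly supported Stein solution). Let $P$ and $m$ be as in Theorem 3.5. There are constants $R_0,a_j,C_j$ with the following property. For $R\ge3$ and $F\in C_c^\infty(B_R)$ with $PF=0$, there is $g\in C_c^\infty(B_{R+R_0})$ such that $\mathcal T_Pg=F$ and

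$$\|g\|_{H^j}+\|\operatorname{div}(mg)\|_{H^j}\le C_jR^{a_j}\|F\|_{C^j}\qquad(j=0,1,\dots).$$

*Proof.* We use a variant of the radial homotopy from the Poincaré lemma. For $x\ne0$, let
$$V(x)=-x\int_1^\infty F(tx)\frac{p(tx)}{p(x)}\,t^{D-1}dt.$$
Then $V=0$ outside $B_R$, and
$$\operatorname{div}(pV)(x)=-\int_1^\infty\frac{d}{dt}\{t^D(Fp)(tx)\}\,dt=(Fp)(x).$$

For $|x|\ge1$, only $t\le R/|x|$ contributes. In that range, $p(tx)/p(x)\le R^\beta$ by (3). Each $x$-derivative of this ratio is the ratio times a factor bounded by a polynomial in $R$, because $P$ is regular. Thus $\|V\|_{C^j(\{|x|\ge1\})}\le C_jR^{a_j}\|F\|_{C^j}$.

The residual
$$f=Fp-\operatorname{div}\{(1-\xi)pV\}=\xi Fp+pV\cdot\nabla\xi$$
belongs to $C_c^\infty(B_3)$ and has integral zero. Theorem 7.3 gains one derivative and Lemma 3.1 loses one. Together they give $G$, supported in a fixed ball, with $\operatorname{div}(mG)=f$ and $\|G\|_{H^j}\le C_j\|f\|_{H^j}$.

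Set $g=(1-\xi)V+G/p$. Since $mV=V$ for $|x|\ge1$, we have $\mathcal T_Pg=F$. The estimates above bound $g$. The identity $\operatorname{div}(mg)=F-mg\cdot\nabla\log p$ gives the remaining bound. ∎

*Proof of Theorem 3.5.* Let $\delta$ be any positive number with $\delta\ge S(Q)$. The function $L$ and its derivatives have polynomial growth. As before, $PL=0$ and $L\ge c\langle x\rangle^q-C$. Since $|QL|\le C\delta$, we have $Q\langle x\rangle^q\le C(1+\delta)$. This proves the bound on $d_q$ when $\delta$ exceeds any fixed constant, so we assume that $\delta$ is small.

**Step 1: Smooth test functions.** Fix $\vartheta\in C_c^\infty(B_1)$ with $P\vartheta=1$. Set $z=Q\vartheta$, so that $|z|\le C$. With $j=\lfloor s\rfloor\ge1$, define
$$[F]_s=\|F\|_{C^j}^{j+1-s}\|F\|_{C^{j+1}}^{s-j}.$$
Apply Lemma 6.1 to $F-(PF)\vartheta$, interpolate between $H^j$ and $H^{j+1}$, and use (6). For a fixed exponent $a$, this gives

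$$|QF-z\,PF|\le CR^a[F]_s\,\delta\qquad\text{for }R\ge3,\ F\in C_c^\infty(B_R). \tag{11}$$

**Step 2: Tails.** Now choose $R=2^N\in[\log(1/\delta),2\log(1/\delta))$. Write $\tilde O(\delta)$ for a quantity bounded by $C\delta$ times a fixed power of $R$. By (11), $PL=0$ and the sub-Gaussian tails of $P$,
$$Q[(1-\xi_R)L]=QL-Q[\xi_RL]=z\,P[(1-\xi_R)L]+\tilde O(\delta)=\tilde O(\delta).$$
Since $L\ge c\langle x\rangle^q$ outside $B_R$, it follows that

$$(P+Q)[(1-\xi_R)\langle x\rangle^q]=\tilde O(\delta). \tag{12}$$

Taking $F=\xi_R$ in (11) now gives $z=1+\tilde O(\delta)$. Taking $F=\xi_{4R}\langle x\rangle^t$ gives

$$(P+Q)[\xi_{4R}\langle x\rangle^t]\le C_t\qquad\text{for every }t\ge0. \tag{13}$$

**Step 3: Mollification.** Let $f$ be a test function for $d_q$ with $f(0)=0$. Write $\xi_Rf=\sum_{n=0}^Nf_n$, where $f_0=\xi f$ and $f_n=(\xi_{2^n}-\xi_{2^{n-1}})f$. The supremum norm and the Lipschitz constant of $f_n$ are at most $C2^{nq}$.

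Let $F_n$ be the mollification of $f_n$ at scale
$$\varepsilon_n=\delta^{1/s}2^{n\mu},\qquad\mu=(a+q+1)/(s-1).$$
For small $\delta$, all $\varepsilon_n$ are at most $1/4$. Then $F_n$ is supported in $B_{2^{n+2}}$, and $\langle x\rangle$ is comparable to $2^n$ on the supports of $f_n$ and $F_n$. Consequently,
$$\sum_n|f_n-F_n|\le C\delta^{1/s}\,\xi_{4R}\langle x\rangle^{q+\mu}.$$
By (13), the integral of this sum under $P+Q$ is at most $C\delta^{1/s}$.

Also $[F_n]_s\le C2^{nq}\varepsilon_n^{1-s}$, so (11) with radius $2^{n+2}$ gives
$$|QF_n-z\,PF_n|\le C2^{n(a+q)}\varepsilon_n^{1-s}\delta=C2^{-n}\delta^{1/s}.$$
Sum over $n$, and use (12), $z=1+\tilde O(\delta)$ and $|P\sum_nF_n|\le C$. We obtain
$$|Qf-Pf|\le C\delta^{1/s}+\tilde O(\delta)\le C\delta^{1/s}.$$

**Step 4: The Wasserstein distance.** This comparison is standard. For $\Theta(x)=\langle x\rangle^{q-1}x$, we have
$$\{\Theta(x)-\Theta(y)\}\cdot(x-y)\ge\tfrac12(\langle x\rangle^{q-1}+\langle y\rangle^{q-1})|x-y|^2.$$
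Together with the mean value theorem, this gives
$$c|x-y|^q\le|\Theta(x)-\Theta(y)|\le C(1+|x|^{q-1}+|y|^{q-1})|x-y|.$$
Kantorovich–Rubinstein duality for the metric $|\Theta(x)-\Theta(y)|$ yields $cW_q^q\le d_q$. ∎

### 6.5 Failure at rank one

*Proof of Theorem 3.6.* If a nonzero matrix $uv^\top$ has a positive semidefinite symmetric part, then $v$ is a positive multiple of $u$. So $m$ is symmetric and positive semidefinite.

Suppose that $m(x_0)=0$. Every function $v^\top m(\cdot)v$ has a minimum at $x_0$, so $\nabla m(x_0)=0$. Then $S(\delta_{x_0})=0$ for every target, and all claims follow.

Otherwise, since $\mathbb R^D$ is simply connected, $m=(\operatorname{tr}m)ee^\top$ for a smooth unit field $e$. Let $\phi_t$ be its flow. Define
$$\pi_t(x)=\frac{p(\phi_tx)\det\nabla\phi_t(x)}{p(x)},\qquad\omega=\operatorname{div}e+e\cdot\nabla\log p,\qquad\Gamma(t)=(e\cdot mg)(\phi_tx).$$
Liouville's formula gives $\partial_t\pi_t=\omega(\phi_tx)\pi_t$. Therefore

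$$\mathcal T_Pg(\phi_tx)=\Gamma'(t)+\omega(\phi_tx)\Gamma(t)=\pi_t^{-1}\partial_t(\pi_t\Gamma). \tag{14}$$

Let $Q$ be the probability measure proportional to $\int_{t_0}^{t_1}\pi_t(x)\delta_{\phi_tx}\,dt$. By (14),

$$S(Q)\le\frac{\pi_{t_0}(x)M_0(\phi_{t_0}x)+\pi_{t_1}(x)M_0(\phi_{t_1}x)}{\int_{t_0}^{t_1}\pi_t(x)\,dt}. \tag{15}$$

**Part (a).** Take $[t_0,t_1]=[0,\tau]$ and integrate over $x\sim P$. By a change of variables, the numerator of (15) has mean $2PM_0$ and the denominator has mean $\tau$. Hence $S(Q)\le2PM_0/\tau$ for some $x$.

This $Q$ is supported on a curve of length $\tau$. For $h\le1$, the $h$-neighborhood of the curve has volume at most $C\tau h^{D-1}$. With $h=c\tau^{-1/(D-1)}$ and $c$ small, it covers at most half of the volume of $B_1$. Testing with $\min\{h,\operatorname{dist}(\cdot,\operatorname{supp}Q)\}$ gives $d_{\rm BL}(Q,P)\ge ch$.

**Part (b).** For each $n\ge1$, there is $x_n$ with $|x_n|=4^n$ and $e(x_n)\cdot x_n=0$. Otherwise $e$ or $-e$ would point outward on the whole sphere, and would vanish inside it by Brouwer's theorem.

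Take $x=x_n$ in (14). By the assumption on the kernel, the functions $\Gamma'$ are equicontinuous near zero as $g$ ranges over the unit ball. So there is $h=h_n\in(0,1)$ such that, for all these $g$,
$$\Big|\frac{\Gamma'(h)+\Gamma'(-h)}2-\frac{\Gamma(h)-\Gamma(-h)}{2h}\Big|\le\frac1n.$$
We take $h_n$ small enough that the points $y_n^\pm=\phi_{\pm h_n}x_n$ are distinct and $e$ is not radial at either. Let $Q_n$ be uniform on these two points. If $\omega(y_n^\pm)=\mp1/h_n$, then (14) gives $S(Q_n)\le1/n$, while $Q_n$ escapes to infinity.

It remains to find a dissipative target with these values of $\omega$. For each $y=y_n^\pm$, choose a smooth function $\theta$ of $x/|x|$ with $\theta(y)=0$ and $e(y)\cdot\nabla\theta(y)=1$. Choose a bump function $\zeta$ with values in $[0,1]$ that equals one near $y$, with small disjoint supports for different $y$. Set
$$\psi_y=A\varepsilon\,\zeta\sin(\theta/\varepsilon).$$
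Then $e(y)\cdot\nabla\psi_y(y)=A$, which we choose to give the required value of $\omega$. Since $x\cdot\nabla\theta=0$, taking $\varepsilon$ small ensures $|\psi_y|\le1$ and $|x\cdot\nabla\psi_y|\le1$. The density $p\propto\exp(-|x|^2/2+\sum_y\psi_y)$ is therefore smooth and dissipative.

For small $\varepsilon$ we also have $|\nabla\psi_y|\le|A||\nabla\theta|+1$. Choosing the supports small enough makes $M_0\sum_y|\nabla\psi_y|$ square integrable. Thus $(m,\mathcal G)$ is admissible for this target whenever it is admissible for the standard Gaussian.

**Part (c).** Keep the points $x_n$ and write $r_n=|x_n|$. Let $K\ge1$ be a Lipschitz constant of $e$, and define
$$\psi_n(x)=-(2K+4)\,r_n\{(x-x_n)\cdot e(x_n)\}^2\,\xi_\ell(x-x_n).$$
Fix $\ell\le1/K$, independent of $n$, so small that $|\nabla\psi_n|\le r_n/4$. The supports are disjoint, and $|x|\ge r_n/2$ on the $n$-th one. Hence $p\propto\exp(-|x|^2/2+\sum_n\psi_n)$ is regular.

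For $|t|\le\ell$, we have $|\phi_tx_n-x_n-te(x_n)|\le Kt^2/2\le|t|/2$. Using $e(x_n)\perp x_n$, we obtain
$$-Cr_nt^2\le\log\frac{p(\phi_tx_n)}{p(x_n)}\le\frac{Kr_nt^2}2-\frac{(2K+4)r_nt^2}4=-r_nt^2.$$
The determinant in $\pi_t$ stays between two positive constants, because $|\operatorname{div}e|\le DK$. Apply (15) with $x=x_n$ and $[t_0,t_1]=[-\ell,\ell]$. The numerator is at most a polynomial in $r_n$ times $e^{-r_n\ell^2}$, and the denominator is at least $cr_n^{-1/2}$. So $S(Q_n)\to0$, while $Q_n$ escapes to infinity. ∎

### 6.6 Rank against smoothness

*Proof of Theorem 4.1.* By lower semicontinuity of rank, there is an open set with two properties. The range of $m$ has a smooth basis $X_1,\dots,X_{\rho'}$ there, with $\rho'\le\rho$. For each $j\le D+1$, the span of the brackets of length at most $j$ has constant dimension there.

Let $B$ be a small ball whose closure lies in this set. For $\|g\|_{\mathcal G}\le1$, we can write $pmg=\sum_ic_iX_i$ on $B$, with $\|c_i\|_{H^s}\le C$. We regard each $X_i$ as a differential operator.

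**Step 1: An oscillating function.** For large $\lambda$, we construct $U\in C_c^\infty(B)$ such that, for all $j\ge0$,

$$\|\nabla^jU\|_\infty\le C_j\lambda^j,\qquad\|\nabla^jX_iU\|_\infty\le C_j\lambda^{j+1/r},\qquad\|\nabla U\|_{L^2}\ge c\lambda. \tag{16}$$

If the brackets do not span $\mathbb R^D$, the Frobenius theorem gives a smooth $\varphi$ on $B$ with $\nabla\varphi\ne0$ and $X_i\varphi=0$. We then take $U=\zeta\cos(\lambda\varphi)$ for a fixed bump function $\zeta$.

Otherwise, let $r_0$ be the least length at which the brackets span $\mathbb R^D$. Counting right-nested brackets up to sign gives $D\le(\rho^{r_0}+\rho)/2\le\rho^{r_0}$, so $r_0\ge r$. Let $d$ be the control distance of Theorem 7.4, and put $\varepsilon=\lambda^{-1/r_0}$. By that theorem, $|x-y|\le1/\lambda$ implies $d(x,y)\le K\varepsilon$ on $B$, for a constant $K$.

Take a maximal set $\{z_l\}$ that is $(2K+3)\varepsilon$-separated for $d$, in the ball concentric with $B$ and of half its radius. With a nonnegative mollifier $\eta$ supported in $B_{1/\lambda}$, define
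$$U_0=\sum_l\{1-d(\cdot,z_l)/\varepsilon\}_+,\qquad U=\eta*U_0.$$
The mollified summands have disjoint supports. The first bound in (16) follows from $0\le U_0\le1$.

The function $U_0$ is $1/\varepsilon$-Lipschitz for $d$, so $|X_iU_0|\le1/\varepsilon\le\lambda^{1/r}$ in the sense of distributions. Moreover,
$$(X_iU-\eta*X_iU_0)(x)=\int U_0(y)\big[\{X_i(x)-X_i(y)\}\cdot\nabla\eta(x-y)+\operatorname{div}X_i(y)\,\eta(x-y)\big]dy.$$
The $j$-th derivatives of this integral are $O(\lambda^j)$. This proves the second bound.

The $d$-balls of radius $(2K+3)\varepsilon$ about the $z_l$ cover the smaller ball. By Theorem 7.4, their volumes are comparable to those of the $d$-balls of radius $\varepsilon/2$. Hence $\int U\ge c$, and so $\|U\|_{L^2}\ge c$. In the chart at $z_l$, the $l$-th summand of $U$ is supported in a slab of width $C/\lambda$. The one-dimensional Poincaré inequality, applied to each summand, gives $\|U\|_{L^2}\le C\lambda^{-1}\|\nabla U\|_{L^2}$. This proves the third bound.

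**Step 2: Removing low frequencies.** Fix an integer $N\ge s/2$ and let $u=\lambda^{-2N}\Delta^NU$. Then $|u|\le C$ and $|\nabla u|\le C\lambda$. Integration by parts gives $Pu=O(\lambda^{-2N})$. The interpolation inequality
$$\|\nabla U\|_{L^2}\le\|U\|_{L^2}^{1-1/(2N)}\|\Delta^NU\|_{L^2}^{1/(2N)}$$
gives $\|u\|_{L^2}\ge c$. Since the commutator $[X_i,\Delta^N]$ has order at most $2N$, (16) yields
$$\|X_iu\|_{H^{-s}}\le C\lambda^{-2N}\big(\|X_iU\|_{H^{2N-s}}+\|U\|_{H^{2N-s}}\big)\le C\lambda^{-s+1/r}.$$

**Step 3: The perturbed distribution.** For a small constant $c_0>0$, the measure $Q=\{1+c_0(u-Pu)\}P$ is a probability distribution. By (4) and (10), $P\mathcal T_Pg=0$. Therefore
$$Q\mathcal T_Pg=c_0\int u\operatorname{div}(pmg)=-c_0\sum_i\int c_i\,X_iu,$$
and $S(Q)\le C\lambda^{-s+1/r}$. Testing with $u/(C\lambda)$ gives
$$d_{\rm BL}(Q,P)\ge c\operatorname{Var}_P(u)/\lambda\ge c/\lambda.$$
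Letting $\lambda\to\infty$ in (7) shows that $\kappa(s-1/r)\le1$. ∎

## 7 Auxiliary results from previous work

**Theorem 7.1** (Orbit theorem; Sussmann, 1973). Consider a family of complete smooth vector fields and the group generated by their flows. Each orbit is an immersed submanifold. Its tangent space at $x$ is spanned by the vectors $(\Psi_*Z)(x)$, with $\Psi$ in the group and $Z$ in the family. In particular, these vectors span $\mathbb R^D$ if the action is transitive.

**Theorem 7.2** (Chow–Rashevskii; see Jean, 2014, Chapter 1). Suppose that smooth vector fields and their iterated brackets span $\mathbb R^D$ at every point of a connected open set. Then any two points of the set are joined within it by finitely many integral curves of the fields, run forward or backward.

**Theorem 7.3** (Bogovskii; see Galdi, 2011, Section III.3). Let $B$ be a ball. There is a linear map sending each $f\in C_c^\infty(B)$ with $\int f=0$ to a field $v\in C_c^\infty(B;\mathbb R^D)$ such that $\operatorname{div}v=f$ and $\|v\|_{H^{j+1}}\le C_j\|f\|_{H^j}$ for all integers $j\ge0$.

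**Theorem 7.4** (Uniform ball–box theorem; Nagel et al., 1985; Jean, 2014, Chapter 2). Suppose that, on a connected open set, the brackets of $X_1,\dots,X_{\rho'}$ of length at most $j$ span a space of constant dimension for each $j$, and first span $\mathbb R^D$ at $j=r_0$. Let $d(x,y)$ be the infimum of the times needed to travel from $x$ to $y$ with velocity $\sum_iv_iX_i$, where $|v|\le1$.

There are integers $1=n_1\le\dots\le n_D=r_0$ with the following property. For $z$ in a compact subset, there are charts $E_z$ with $E_z(0)=z$, which together with their inverses are uniformly bounded in $C^1$, such that
$$E_z\{\mathrm{Box}(\varepsilon/C)\}\subset\{x:d(x,z)\le\varepsilon\}\subset E_z\{\mathrm{Box}(C\varepsilon)\}$$
for all small $\varepsilon$, uniformly in $z$. Here $\mathrm{Box}(\varepsilon)=\prod_{j=1}^D[-\varepsilon^{n_j},\varepsilon^{n_j}]$.
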